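# A Characterization of Weak Asymptotic Functions of Set-Valued Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions are $qx$-asymptotic functions of set-valued maps on a separable Banach space with its weak topology. Besides homogeneity and a minimum at the origin, the only restriction is a regularity condition that depends on the space. In $\ell^1$ it is lower semicontinuity. In $\ell^2$, $L^1[0,1]$ and $C[0,1]$ it says that the strict sublevel sets are weakly $F_\sigma$, analytic and $\mathbf\Sigma^1_2$, respectively. No space lies strictly between the $F_\sigma$ and the analytic levels, and under projective determinacy there are exactly four types of spaces.

**Keywords** Set optimization · Asymptotic function · Asymptotic cone · Schur property · Analytic set

## 1 Introduction

Asymptotic cones and functions are the usual substitute for coercivity in existence theory; see [2] for scalar problems and [9] for set optimization. The $qx$-asymptotic function of [8] was carried over to infinite dimensions in [5]. Fakhar, Hajisharifi and Soltani [6] then defined the $qx$-$\sigma$-asymptotic function $F^{G,\infty}_\sigma$ of a set-valued map $F$ and based a noncoercive Weierstrass theorem on it. They showed that it is homogeneous of degree zero and minimal at the origin. For first countable $\sigma$, they also expressed their optimality condition by a horizon outer limit. This leaves out the weak topology $w$ of an infinite-dimensional space.

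We ask the inverse question: *which functions are of the form $F^{G,\infty}_w$?* For a function $h$ that is homogeneous of degree zero and has a finite minimum at the origin, the answer in the classical separable spaces is as follows.

| Space | $h$ is of this form if and only if |
|---|---|
| $\mathbb R^n$, $\ell^1$ | $h$ is lower semicontinuous |
| $c_0$, $\ell^p$, $L^p[0,1]$ with $1<p<\infty$ | every $[h<\lambda]$ is weakly $F_\sigma$ |
| $L^1[0,1]$ | every $[h<\lambda]$ is analytic |
| $C[0,1]$ | every $[h<\lambda]$ is $\mathbf\Sigma^1_2$ |

The main step is a dichotomy valid in every separable Banach space: either all weak asymptotic cones are $F_\sigma$ in norm, or every analytic cone is a weak asymptotic cone.

It is classical that sets of weak sequential limits need not be closed. Von Neumann's set $\{e_m+me_k\}\subseteq\ell^2$ and the nonclosed normal cone in [13, Example 1.7] illustrate this, and we use the same device in Theorem 5.1. The closest earlier results are due to Becker [4], who represented the $\mathbf\Sigma^1_2$ subsets of $C[0,1]$ by pointwise limits of subsequences, and to Kaufman [11], who gave a version for weak limits in a larger space. Proposition 4.1 is a variant of their results. Here the space is fixed in advance, and its geometry decides which sets occur.

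The levels closed, $F_\sigma$ and analytic also appear for ideal limit points [3, 7], where trees are used to realize analytic sets. A different fourfold classification of separable spaces, by their weakly compact sets, was obtained under analytic determinacy in [1].

In section 3, we study a diagonal property of Banach spaces. In section 4, we use it to classify the sets of weak subsequential limits. Section 5 contains the main results on asymptotic functions. Projective determinacy is used only in Theorem 4.2(v) and in the last assertion of Theorem 5.2.

## 2 Preliminaries and notation

Let $\mathbb N=\{1,2,\dots\}$. Throughout, $E$ is a separable real Banach space with closed unit ball $B_E$, and $\rightharpoonup$ denotes weak convergence. The dual ball $B_{E^*}$ carries the weak\* topology, in which it is compact and metrizable. The space $E$ is a *Schur space* if its weakly convergent sequences converge in norm. A *cone* is a set that contains $0$ and is invariant under multiplication by positive numbers. We write $[h<\lambda]$ and $[h\le\lambda]$ for sublevel sets, and lsc for lower semicontinuous.

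Let $Y$ be a Hausdorff topological vector space, $P\ne Y$ a closed convex cone, and $q\in\operatorname{int}P$. For $F:E\rightrightarrows Y$ with nonempty values, put
$$Colev_{<^l}(F,\lambda q)=\{x:F(x)\not\subseteq\lambda q+\operatorname{int}P\},\qquad M_F^q=\sup\{t:F(E)\subseteq tq+P\}.$$
We always assume that $M_F^q$ is finite, as it is in the existence theorems of [6]. The colevel sets increase with $\lambda$. They are empty for $\lambda<M_F^q$ and nonempty for $\lambda>M_F^q$. If $F(x)=\{f(x)q\}$ for a real function $f$, they are the sets $[f\le\lambda]$, and $M_F^q=\inf f$.

**Definition 2.1** [6] The weak asymptotic cone of $A\subseteq E$, the weak horizon outer limit of sets $A_n\subseteq E$, and the $qx$-$w$-asymptotic function of $F$ are
$$A_w^\infty=\{u:\exists\, t_j\to+\infty,\ x_j\in A,\ x_j/t_j\rightharpoonup u\},$$
$${\limsup}_n^{w,\infty}A_n=\{u:\exists\, n_j\to\infty,\ t_j\to+\infty,\ x_j\in A_{n_j},\ x_j/t_j\rightharpoonup u\},$$
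$$F_w^{G,\infty}(u)=\inf\{\lambda:u\in(Colev_{<^l}(F,\lambda q))_w^\infty\}.$$

We call $h$ an *asymptotic function on $E$* if $h=F_w^{G,\infty}$ for some $F$. We call $h:E\to\mathbb R\cup\{+\infty\}$ *admissible* if $h(0)=\inf h\in\mathbb R$ and $h(tu)=h(u)$ for all $t>0$ and $u\in E$.

Every asymptotic function $h=F_w^{G,\infty}$ is admissible, with $h(0)=M_F^q$. Writing $C_r=(Colev_{<^l}(F,rq))_w^\infty$, we have
$$[h<\lambda]=\bigcup_{r\in\mathbb Q,\ r<\lambda}C_r,\qquad [h\le\lambda]=\bigcap_{r>\lambda}C_r.\tag{1}$$

For descriptive set theory we follow [12], always using the norm topology of $E$. The *analytic* or $\mathbf\Sigma^1_1$ sets are the continuous images of $\mathbb N^{\mathbb N}$, together with $\emptyset$. Their complements are *coanalytic*, and projections of coanalytic sets are $\mathbf\Sigma^1_2$. Both $\mathbf\Sigma^1_1$ and $\mathbf\Sigma^1_2$ are closed under countable unions. We put $\Delta=\{1,2\}^{\mathbb N}\subseteq\mathbb N^{\mathbb N}$.

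We use two known results.

- **Rosenthal's theorem** [14]. If $E$ contains no isomorphic copy of $\ell^1$, every point of the weak closure of a bounded set is the weak limit of a sequence in that set.
- **Wadge's lemma** (the proof of [12, Theorem 21.14]). Assume projective determinacy, and let $A,B\subseteq\mathbb N^{\mathbb N}$ be projective. Then $A$ is a continuous preimage of $B$, or $B$ is a continuous preimage of the complement of $A$.

**Definition 2.2** For a countable family $y=(y_i)_{i\in I}$ in $E$, let $\Lambda(y)$ be the set of weak limits of sequences $(y_{i_j})$ with pairwise distinct indices. Let $\mathcal L(E)$ be the class of the sets $\Lambda(y)$ with $y$ bounded. Let $\Gamma(E)$ be the class of countable unions of members of $\mathcal L(E)$.

For sets $D_n\subseteq E$ we also write
$$\operatorname{Ls}D_n=\{u:\exists\, n_j\to\infty,\ x_j\in D_{n_j},\ x_j\rightharpoonup u\}.$$

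**Lemma 2.1**

(i) Every bounded, weakly sequentially closed set belongs to $\mathcal L(E)$.

(ii) Every $A_w^\infty$ is a countable union of sets $\operatorname{Ls}D_n$ with $\bigcup_nD_n$ bounded.

*Proof* (i) List a countable norm dense subset, repeating each point infinitely often.

(ii) Weakly convergent sequences are bounded. Hence $A_w^\infty=\bigcup_{\rho\in\mathbb N}\operatorname{Ls}D_n^\rho$, where $D_n^\rho=\{x/t:x\in A,\ t\ge n\}\cap\rho B_E$. ∎

## 3 A Diagonal Property for Banach Spaces

The following is a bounded version of Arhangel'skii's property $\alpha_4$ from general topology.

**Definition 3.1** The space $E$ has *property $(D)$* if the following holds. Whenever $(x_{m,k})$ is a bounded double sequence with $x_{m,k}\rightharpoonup0$ as $k\to\infty$ for every $m$, there are $m_j\to\infty$ and $k_j\in\mathbb N$ such that $x_{m_j,k_j}\rightharpoonup0$.

This property is invariant under isomorphisms and passes to closed subspaces.

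**Proposition 3.1** If $E$ has $(D)$ and $\bigcup_nD_n$ is bounded, then $\operatorname{Ls}D_n$ is weakly sequentially closed.

*Proof* Let $u_m\in\operatorname{Ls}D_n$ and $u_m\rightharpoonup u$. Choose $x_{m,k}\in\bigcup_{n\ge m}D_n$ with $x_{m,k}\rightharpoonup u_m$ as $k\to\infty$. By $(D)$, there are $m_j\to\infty$ and $k_j$ with $x_{m_j,k_j}-u_{m_j}\rightharpoonup0$. Thus $x_{m_j,k_j}\rightharpoonup u$, and $u\in\operatorname{Ls}D_n$. ∎

**Example 3.1**

(i) Schur spaces have $(D)$, since one can choose $k_m$ with $\|x_{m,k_m}\|\le1/m$.

(ii) Spaces without a copy of $\ell^1$ have $(D)$. Indeed, fix $v\neq0$ and let $A=\{v/m+x_{m,k}:m,k\in\mathbb N\}\setminus\{0\}$. The weak closure of $A$ contains every $v/m$, and hence $0$. By Rosenthal's theorem, some sequence $v/m_j+x_{m_j,k_j}$ in $A$ is weakly null. If $m_j=m$ infinitely often, a subsequence would be a nonzero constant or would tend weakly to $v/m$. Hence $m_j\to\infty$ and $x_{m_j,k_j}\rightharpoonup0$.

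(iii) $L^1[0,1]$ fails $(D)$. Let $x_{m,k}$ be the product of $m\mathbf 1_{[0,1/m]}$ and the $k$th Rademacher function. These functions have norm one and are weakly null in $k$. No sequence $(x_{m_j,k_j})$ with $m_j\to\infty$ is uniformly integrable, so none converges weakly.

The next lemma gives the failure of $(D)$ a quantitative form that survives the addition of an arbitrary vector.

**Lemma 3.1** Suppose that $E$ fails $(D)$. Then there are $\delta\in(0,1)$, a nonempty compact set $H\subseteq B_{E^*}$, a base $(U_l)_{l\in\mathbb N}$ of nonempty open subsets of $H$, and vectors $e_{m,k}\in B_E$ with the following properties.

(i) For every $m$, $e_{m,k}\rightharpoonup0$ as $k\to\infty$.

(ii) The seminorms $\omega_l(x)=\sup\{|x^*(x)-z^*(x)|:x^*,z^*\in U_l\}$ satisfy
$$\liminf_{k\to\infty}\omega_l(c+\varepsilon e_{m,k})\ge\varepsilon\delta\qquad\text{for all }c\in E,\ \varepsilon>0,\ l\le m.$$

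*Proof* Let $(x_{m,k})\subseteq B_E$ witness the failure of $(D)$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and consider the ultrafilter
$$\mathcal V=\{W\subseteq\mathbb N^2:\{m:\{k:(m,k)\in W\}\in\mathcal U\}\in\mathcal U\}.$$
Each member of $\mathcal V$ meets infinitely many rows $\{m\}\times\mathbb N$ in infinite sets. Call $N\subseteq B_{E^*}$ *$\delta$-small* if
$$W(N,\delta):=\{(m,k):|x^*(x_{m,k})|\le\delta\text{ for all }x^*\in N\}\in\mathcal V.$$

Suppose that, for every integer $p\ge2$, the ball $B_{E^*}$ is a countable union of $1/p$-small sets $N_{p,i}$. Enumerate the sets $W(N_{p,i},1/p)$ as $W_1,W_2,\dots$, and choose $(m_j,k_j)\in W_1\cap\dots\cap W_j$ with $m_j\ge j$. Then $\limsup_j|x^*(x_{m_j,k_j})|\le1/p$ for every $x^*\in B_{E^*}$ and every $p$. This contradicts the choice of $(x_{m,k})$.

Hence we can fix $\delta\in(0,1)$ such that $B_{E^*}$ is not a countable union of $\delta$-small sets. Let $O$ be the union of all open subsets of $B_{E^*}$ that are such countable unions. By second countability, $O$ is itself such a union. Therefore $H=B_{E^*}\setminus O$ is nonempty and compact.

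If $V\subseteq B_{E^*}$ is open and $V\cap H$ is $\delta$-small, then $V$ is a countable union of $\delta$-small sets, so $V\subseteq O$. Thus no nonempty open subset of $H$ is $\delta$-small.

Fix a base $(U_l)$ as in the statement, and let $m\in\mathbb N$. The complement of $\bigcup_{l\le m}W(U_l,\delta)$ belongs to $\mathcal V$, so it contains an infinite part of one row. Let $(e_{m,k})_k$ be the corresponding subsequence of that row. Then (i) holds.

For $l\le m$, choose $x_k^*\in U_l$ with $|x_k^*(e_{m,k})|>\delta$. Every subsequence of $(x_k^*)$ has a further subsequence converging to some $x^*\in\operatorname{cl}(U_l)$. Along it, $(x_k^*-x^*)(c)\to0$ and $x^*(e_{m,k})\to0$. Therefore
$$\omega_l(c+\varepsilon e_{m,k})\ge|(x_k^*-x^*)(c+\varepsilon e_{m,k})|\ge\varepsilon\delta-o(1),$$
which proves (ii). ∎

## 4 A Classification of the Sets of Weak Subsequential Limits

Let $S$ be the set of nonempty finite sequences in $\mathbb N$. We write $|s|$ for the length of $s$, and $\alpha|n$ for the initial segment of length $n$ of a sequence $\alpha$. For $s_j\in S$ and $\alpha\in\mathbb N^{\mathbb N}$, the notation $s_j\to\alpha$ means that $|s_j|\to\infty$ and that, for every $i$, $s_j(i)=\alpha(i)$ for all large $j$.

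**Lemma 4.1** Suppose that $E$ fails $(D)$, and let $(c_s)_{s\in S}$ be bounded in $E$. There is a bounded family $(y_s)_{s\in S}$ such that:

(i) if $s_j\to\alpha\in\mathbb N^{\mathbb N}$, then $y_{s_j}-c_{s_j}\rightharpoonup0$;

(ii) if the $s_j$ are pairwise distinct and $(y_{s_j})$ converges weakly, then a subsequence of $(s_j)$ tends to some $\alpha\in\mathbb N^{\mathbb N}$.

*Proof* Use the notation of Lemma 3.1, and put $\varepsilon_i=(\delta/16)^i$. Define
$$y_s=c_s+\sum_{i=1}^{|s|}\varepsilon_i\,e_{s(i),k(s,i)}.$$
Here the integers $k(s,i)\ge|s|$ are chosen successively, by Lemma 3.1(ii), so that
$$\omega_l\Big(c_s+\sum_{n=1}^{i}\varepsilon_n\,e_{s(n),k(s,n)}\Big)\ge\frac{\varepsilon_i\delta}2\qquad\text{for all }l\le s(i).$$
The family $(y_s)$ is bounded. Since $\omega_l\le2\|\cdot\|$ and $\sum_{n>i}\varepsilon_n\le\varepsilon_i\delta/8$, we get
$$\omega_l(y_s)\ge\frac{\varepsilon_i\delta}4\qquad\text{whenever }i\le|s|\text{ and }l\le s(i).\tag{2}$$

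(i) For fixed $i$, we have $s_j(i)=\alpha(i)$ eventually and $k(s_j,i)\to\infty$. So the $i$th summand is weakly null. As $\sum_i\varepsilon_i<\infty$, the whole sum is weakly null.

(ii) Let $y_{s_j}\rightharpoonup u$. Fix $i$ and put $\eta=\varepsilon_i\delta/16$. The closed sets
$$H_n=\{x^*\in H:|x^*(y_{s_j}-u)|\le\eta\text{ for all }j\ge n\}$$
cover $H$. By Baire's theorem and the continuity of $u$ on $H$, there are $n$ and $l$ with $U_l\subseteq H_n$ and $\omega_l(u)\le\eta$. Thus $\omega_l(y_{s_j})\le3\eta<\varepsilon_i\delta/4$ for $j\ge n$. By (2), $s_j(i)<l$ whenever $j\ge n$ and $|s_j|\ge i$.

So each coordinate of the $s_j$ takes only finitely many values. Since the $s_j$ are distinct, $|s_j|\to\infty$. A diagonal argument gives the required subsequence. ∎

For $R\subseteq E\times E$ and $L\subseteq E$, put $R[L]=\{x:(z,x)\in R\text{ for some }z\in L\}$. The classification rests on the following theorem.

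**Theorem 4.1** Suppose that $E$ fails $(D)$. Let $L=\operatorname{Ls}D_n$ with $\bigcup_nD_n$ bounded, and let $R\subseteq E\times E$ be bounded and analytic. Then $R[L]\in\mathcal L(E)$. In particular, this holds for every $L\in\mathcal L(E)$.

*Proof* We may assume that $L$ and $R$ are nonempty. Replacing $D_n$ by $\bigcup_{k\ge n}D_k$ does not change $L$, so we may also assume that the $D_n$ are nonempty and decreasing. Let $\{d_{n,i}:i\in\mathbb N\}$ be a dense subset of $D_n$, and let $(\gamma,\phi):\mathbb N^{\mathbb N}\to R$ be a continuous surjection.

Choose $(x_l^*)\subseteq B_{E^*}$ separating the points of $E$, and put $\nu(x)=\sum_l2^{-l}|x_l^*(x)|$. Then $\nu$ is a norm, $\nu\le\|\cdot\|$, and $x_j\rightharpoonup x$ implies $\nu(x_j-x)\to0$.

Using a bijection between $\mathbb N$ and $\mathbb N^2$, regard each $s\in S$ of length $n$ as a pair $(a,b)\in\mathbb N^n\times\mathbb N^n$, and treat infinite sequences likewise. Put $d_s=d_{n,b(n)}$. Let $S_0$ consist of those $s=(a,b)$ for which $a$ has an extension $\alpha_s\in\mathbb N^{\mathbb N}$ with
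$$\nu(d_s-\gamma(\alpha_s))\le1/|s|.$$
For $s\in S_0$, fix such an $\alpha_s$ and put $c_s=\phi(\alpha_s)-\gamma(\alpha_s)+d_s$. Put $c_s=0$ otherwise. Let $(y_s)$ be given by Lemma 4.1.

If $s_j\in S_0$ and $s_j\to(\alpha,\beta)$, then $\alpha_{s_j}\to\alpha$. Hence
$$y_{s_j}-d_{s_j}\rightharpoonup\phi(\alpha)-\gamma(\alpha),\qquad\nu(d_{s_j}-\gamma(\alpha))\to0.\tag{3}$$
We claim that $\Lambda((y_s)_{s\in S_0})=R[L]$.

Let $y_{s_j}\rightharpoonup u$ with distinct $s_j\in S_0$. By Lemma 4.1(ii), we may assume that $s_j\to(\alpha,\beta)$. The first part of (3) shows that $(d_{s_j})$ converges weakly, and the second identifies its limit as $\gamma(\alpha)$. Since $d_{s_j}\in D_{|s_j|}$, we have $\gamma(\alpha)\in L$. Thus $u=\phi(\alpha)\in R[L]$.

Conversely, let $u=\phi(\alpha)$ with $\gamma(\alpha)\in L$. As the $D_n$ decrease, there are $x_n\in D_n$ with $x_n\rightharpoonup\gamma(\alpha)$ and $\nu(x_n-\gamma(\alpha))\le1/(2n)$. Choose $\beta(n)$ with $\|d_{n,\beta(n)}-x_n\|\le1/(2n)$. Then $s_n=(\alpha|n,\beta|n)\in S_0$ and $d_{s_n}\rightharpoonup\gamma(\alpha)$. By (3), $y_{s_n}\rightharpoonup u$. ∎

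**Corollary 4.1** For every $E$ and every $A\subseteq E$, we have $A_w^\infty\in\Gamma(E)$.

*Proof* By Lemma 2.1(ii), it suffices to show that $\operatorname{Ls}D_n\in\mathcal L(E)$ when all $D_n\subseteq\rho B_E$. If $E$ has $(D)$, use Proposition 3.1 and Lemma 2.1(i). Otherwise, apply Theorem 4.1 with $R=\{(x,x):x\in\rho B_E\}$. ∎

We need the following form of the idea in [4, 11], and we include a proof.

**Proposition 4.1** For every coanalytic $Q\subseteq\Delta$, there are a separable Banach space $Z$ and a continuous injection $\theta:\Delta\to Z$ such that $\theta(Q)\in\mathcal L(Z)$.

*Proof* By the tree representation of analytic sets, there is a tree $T$ on $\{1,2\}\times\mathbb N$ such that
$$\alpha\notin Q\iff\exists\beta\in\mathbb N^{\mathbb N}\ \forall r:\ (\alpha|r,\beta|r)\in T.$$
Let $S_2$ be the set of nonempty finite sequences in $\{1,2\}$, ordered by extension. Call a chain $s_1\subsetneq\dots\subsetneq s_r$ *marked* if $(s_r|r,b)\in T$ for some $b\in\mathbb N^r$ with $b(i)\le|s_i|$ for all $i$.

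Let $\mathcal K$ consist of the sets $N\subseteq S_2$ all of whose finite subsets are antichains or marked chains. Then $\mathcal K$ is compact in $\{0,1\}^{S_2}$, and it contains all subsets of its members. Define $v_s\in C(\mathcal K)$ by $v_s(N)=\mathbf 1_N(s)$. For finite or infinite $s$, let $\tau(s)=\sum_is(i)3^{-i}$. Put
$$Z=\mathbb R\oplus C(\mathcal K),\qquad\theta(\alpha)=(\tau(\alpha),0),\qquad y_s=(\tau(s),v_s)\quad(s\in S_2).$$
The map $\theta$ is continuous and injective. We show that $\Lambda(y)=\theta(Q)$.

Let $\alpha\in Q$. Suppose that some $N\in\mathcal K$ contains infinitely many initial segments $s_1\subsetneq s_2\subsetneq\cdots$ of $\alpha$. Then the finite sequences $b$ with $b(i)\le|s_i|$ for all $i$ and $(\alpha|r,b)\in T$, where $r=|b|$, form an infinite, finitely branching tree. König's lemma gives $\alpha\notin Q$, a contradiction. Hence $v_{\alpha|n}\to0$ pointwise, and so weakly, by dominated convergence. Thus $\theta(\alpha)\in\Lambda(y)$.

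Conversely, let $(y_{s_j})$ converge weakly, with distinct $s_j$. No infinite subset of $\{s_j\}$ belongs to $\mathcal K$. Otherwise some $N\in\mathcal K$ would contain infinitely many $s_j$ and omit infinitely many, and $v_{s_j}(N)$ would diverge. In particular, $\{s_j\}$ contains no infinite antichain. By Ramsey's theorem, we may assume that the $s_j$ are increasing initial segments of some $\alpha\in\Delta$.

If $\alpha\notin Q$, take a corresponding $\beta$ and pass to a subsequence with $|s_j|\ge\beta(j)$. Every subchain of length $r$ is then marked, with $b=\beta|r$. So $\{s_j\}\in\mathcal K$, which is impossible. Therefore $\alpha\in Q$, and the limit is $\theta(\alpha)$. ∎

**Theorem 4.2**

(i) If $E$ has $(D)$, then $\Gamma(E)$ consists of the countable unions of weakly sequentially closed sets. If $E$ contains no copy of $\ell^1$, these are the weakly $F_\sigma$ sets.

(ii) If $E$ fails $(D)$, then $\mathbf\Sigma^1_1\subseteq\Gamma(E)\subseteq\mathbf\Sigma^1_2$.

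(iii) $\Gamma(L^1[0,1])=\mathbf\Sigma^1_1$.

(iv) If $E$ contains a copy of $C[0,1]$, then $\Gamma(E)=\mathbf\Sigma^1_2$.

(v) Under projective determinacy, one of the inclusions in (ii) is always an equality.

*Proof* (i) Combine Proposition 3.1, Lemma 2.1(i) and Rosenthal's theorem, intersecting with balls where necessary.

(ii) If $B$ is bounded and analytic, Theorem 4.1 with $L=\{0\}$ and $R=\{0\}\times B$ gives $B\in\mathcal L(E)$. This proves the first inclusion. For the second, $u\in\Lambda((y_n))$ means that there is a strictly increasing $(n_j)$ such that $x^*(y_{n_j}-u)\to0$ for all $x^*\in B_{E^*}$. The convergence condition is Borel in $(u,(n_j),x^*)$, so $\Lambda((y_n))$ is $\mathbf\Sigma^1_2$.

(iii) By the Dunford–Pettis theorem, $x_n\rightharpoonup0$ in $L^1[0,1]$ if and only if
$$\lim_{k\to\infty}\sup_n\|(|x_n|-k)^+\|_1=0\quad\text{and}\quad\int_0^rx_n\to0\ \text{ for all }r\in\mathbb Q\cap[0,1].$$
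This condition is Borel in $(x_n)$. Hence every $\Lambda(y)$ is the projection of a Borel set, and so is analytic. Now use (ii) and Example 3.1(iii).

For (iv) and (v), consider the following condition.

$(*)$ For every coanalytic $Q\subseteq\Delta$, there are $L\in\mathcal L(E)$ and a continuous $\theta:\Delta\to E$ with $Q=\theta^{-1}(L)$.

If $E$ fails $(D)$ and satisfies $(*)$, then $\Gamma(E)=\mathbf\Sigma^1_2$. Indeed, a $\mathbf\Sigma^1_2$ set $B\subseteq\rho B_E$ is the projection of a coanalytic subset of $\rho B_E\times\mathbb N^{\mathbb N}$, and this product is Borel isomorphic to $\Delta$. So $B=\phi(Q)$ for a coanalytic $Q\subseteq\Delta$ and a Borel map $\phi:\Delta\to\rho B_E$. Take $L$ and $\theta$ from $(*)$. The set $R=\{(\theta(\alpha),\phi(\alpha)):\alpha\in\Delta\}$ is bounded and analytic, and $R[L]=B$. By Theorem 4.1, $B\in\mathcal L(E)$.

(iv) By the Banach–Mazur theorem, $E$ contains a copy of every separable Banach space. So it fails $(D)$ by Example 3.1(iii), and it satisfies $(*)$ by Proposition 4.1.

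(v) If $\Gamma(E)\ne\mathbf\Sigma^1_1$, some $L\in\mathcal L(E)$ is not analytic. Let $\pi:\mathbb N^{\mathbb N}\to E$ be a continuous surjection. Then $\pi^{-1}(L)$ is $\mathbf\Sigma^1_2$ and not analytic, so it is not a continuous preimage of an analytic set. By Wadge's lemma, every coanalytic $Q\subseteq\Delta$ is a continuous preimage of $\pi^{-1}(L)$. This gives $(*)$. ∎

## 5 Some Characterization Results for Weak Asymptotic Functions

We will realize all asymptotic functions by maps of a simple kind. Call $F$ *regular* if $F(x)=\{f(x)q\}$, where $f$ is $1$-Lipschitz, weakly lsc on bounded sets, and minimal at $0$. In the terminology of [6], such a map satisfies assumption $(A)$, has $P$-bounded range, and is $wq$-srgi on every ball.

**Lemma 5.1** Let $(a_i,r_i)_{i\in I}$ be a family in $E\times[0,\infty)$ such that each bounded set contains $a_i$ for only finitely many $i$. Put $A_\lambda=\{0\}\cup\{a_i:r_i\le\lambda\}$. There is a regular $F$ with $M_F^q=0$ and
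$$A_\lambda\subseteq Colev_{<^l}(F,\lambda q)\subseteq A_\lambda+\lambda B_E\qquad(\lambda\ge0).\tag{4}$$
In particular, $F_w^{G,\infty}(u)=\inf\{\lambda\ge0:u\in(A_\lambda)_w^\infty\}$.

*Proof* Take $f(x)=\min\{\|x\|,\inf_i(r_i+\|x-a_i\|)\}$. On each ball, $f$ is the minimum of finitely many convex $1$-Lipschitz functions. This gives regularity and (4). Adding a bounded set does not change an asymptotic cone. ∎

We first treat Schur spaces, where the answer is the same as in finite dimensions.

**Proposition 5.1** On a Schur space, the asymptotic functions are exactly the admissible norm lsc functions. Each is realized by a regular map.

*Proof* The weak asymptotic cones are the norm asymptotic cones, which are closed. By (1), asymptotic functions are lsc.

Conversely, let $h$ be admissible and lsc. Adding a constant, we may assume $h(0)=0$. If $h=+\infty$ on the unit sphere, take $f=\|\cdot\|$. Otherwise, let $(v_k,r_k)$ run through a countable dense subset of
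$$\{(v,r)\in E\times\mathbb R:\|v\|=1,\ h(v)\le r\},$$
taking each value infinitely often. Apply Lemma 5.1 with $a_k=kv_k$.

Let $\|u\|=1$. If $u\in(A_\lambda)_w^\infty$, then $k_jv_{k_j}/t_j\to u$ in norm, with $r_{k_j}\le\lambda$. Hence $v_{k_j}\to u$ and $h(u)\le\lambda$. If $h(u)<\lambda$, choose $k_j\to\infty$ with $(v_{k_j},r_{k_j})\to(u,h(u))$. This shows that $u\in(A_\lambda)_w^\infty$. Thus $F_w^{G,\infty}=h$. ∎

The first main result covers all the other spaces.

**Theorem 5.1** Suppose that $E$ is not a Schur space. A function $h$ is an asymptotic function on $E$ if and only if it is admissible and $[h<\lambda]\in\Gamma(E)$ for every $\lambda\in\mathbb R$. In that case $h$ is realized by a regular map $F$ such that
$${\limsup}_n^{w,\infty}Colev_{<^l}(F,\lambda_nq)=\{0\}\quad\text{for every strictly decreasing }\lambda_n\to M_F^q.\tag{5}$$

*Proof* Necessity follows from (1) and Corollary 4.1.

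For sufficiency, assume $h(0)=0$. For each rational $r>0$, the cone $[h<r]$ is a countable union of nonempty members of $\mathcal L(E)$. After rescaling these members, we obtain positive rationals $r_m$ and sets $L_m=\Lambda((y_{m,k})_k)$, $m\in\mathbb N$, with $y_{m,k}\in B_E$ and
$$[h<r]=\bigcup_{m:\ r_m=r}(0,\infty)L_m\qquad(r\in\mathbb Q,\ r>0).\tag{6}$$

Since $E$ is not a Schur space, it contains a weakly null sequence $(e_k)$ of unit vectors. For $k\ge m$, put
$$a_{m,k}=k\,(y_{m,k}+2m\,e_k).$$
Then $km\le\|a_{m,k}\|\le3km$. So Lemma 5.1 applies to the pairs $(a_{m,k},r_m)$ and gives a regular map $F$.

Suppose that $t_j\to+\infty$ and $a_{m_j,k_j}/t_j\rightharpoonup u\ne0$. Put $\tau_j=k_j/t_j$. Weakly convergent sequences are bounded, so $(\tau_jm_j)$ is bounded. Since $u\ne0$, we have $\|a_{m_j,k_j}\|\to\infty$, and hence $k_j\to\infty$. It follows that $2\tau_jm_je_{k_j}\rightharpoonup0$ and
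$$\tau_jy_{m_j,k_j}\rightharpoonup u.$$
Therefore $\liminf_j\tau_j\ge\|u\|>0$, and $(m_j)$ is bounded. Along a subsequence, $m_j=m$ is constant and $\tau_j\to\tau\in(0,\infty)$. Thus $u\in\tau L_m$.

Conversely, every point of $L_m$ is the weak limit of a subsequence of $(a_{m,k}/k)_k$. We have shown that
$$(A_\lambda)_w^\infty=\{0\}\cup\bigcup_{r_m\le\lambda}(0,\infty)L_m\qquad(\lambda\ge0).$$
By (6), $F_w^{G,\infty}(u)=\inf\{r\in\mathbb Q:r>h(u)\}=h(u)$ for all $u$.

Finally, by (4), a nonzero point of the horizon limit in (5) would be a weak limit of some $a_{m_j,k_j}/t_j$ with $r_{m_j}\to0$. This is impossible, because $(m_j)$ is bounded and every $r_m$ is positive. ∎

**Corollary 5.1** A cone $C$ equals $A_w^\infty$ for some $A\subseteq E$ if and only if $C$ is closed, when $E$ is a Schur space, or $C\in\Gamma(E)$, when it is not.

*Proof* Necessity was shown above. For sufficiency, realize the function that is $0$ on $C$ and $+\infty$ elsewhere, and take $A=Colev_{<^l}(F,q)$. By (1), $A_w^\infty=C$. ∎

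Theorems 4.2 and 5.1 and Proposition 5.1 together give the second main result.

**Theorem 5.2** For every separable Banach space $E$, exactly one of the following holds.

(i) $E$ is a Schur space. Its asymptotic functions are exactly the admissible lsc functions.

(ii) $E$ has $(D)$ and is not a Schur space. Its asymptotic functions are exactly the admissible functions whose strict sublevel sets are countable unions of weakly sequentially closed sets. If $E$ contains no copy of $\ell^1$, this means weakly $F_\sigma$.

(iii) $E$ fails $(D)$. Every admissible function with analytic strict sublevel sets is an asymptotic function, and every asymptotic function has $\mathbf\Sigma^1_2$ strict sublevel sets.

In case (iii), the analytic condition is necessary and sufficient for $L^1[0,1]$. The $\mathbf\Sigma^1_2$ condition is necessary and sufficient for every space containing $C[0,1]$. Under projective determinacy, one of these two descriptions holds for every space in case (iii).

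The next example shows that the four types can be distinguished on a single plane.

**Example 5.1** Let $u_0,u_1\in E$ be linearly independent, and let $V\subseteq[0,1]$. Define $h_V=0$ on $\{t(u_0+bu_1):t\ge0,\ b\in V\}\cup\{0\}$ and $h_V=1$ elsewhere. For $E=\ell^1$, $\ell^2$, $L^1[0,1]$ and $C[0,1]$, the function $h_V$ is an asymptotic function exactly when $V$ is closed, $F_\sigma$, analytic and $\mathbf\Sigma^1_2$, respectively.

Thus a regular map on $L^1[0,1]$ can have a non-Borel asymptotic function. On $C[0,1]$, all asymptotic functions are Lebesgue measurable on every plane if and only if all $\mathbf\Sigma^1_2$ sets of reals are Lebesgue measurable. The latter statement is independent of ZFC [10, Chapters 25 and 26].

The existence theorem [6, Theorem 5.2] uses the optimality condition
$$F_w^{G,\infty}(u)>F_w^{G,\infty}(0)\qquad\text{for all }u\ne0.\tag{7}$$
For first countable topologies and under assumption $(A)$, the analogues of (5) and (7) are equivalent [6, Proposition 5.4]. We can now say exactly when this equivalence holds for the weak topology.

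**Corollary 5.2** The following are equivalent:

(i) $E$ is a Schur space;

(ii) every asymptotic function on $E$ is norm lsc;

(iii) conditions (5) and (7) are equivalent for every $F$.

If they fail, some regular map satisfies (5) and has $F_w^{G,\infty}\equiv0$.

*Proof* In a Schur space, (ii) follows from Proposition 5.1. A diagonal argument in norm shows that the horizon limit in (5) is $\bigcap_nC_{\lambda_n}$. By (1), this set is $[F_w^{G,\infty}\le M_F^q]$, which gives (iii).

Suppose that $E$ is not a Schur space, and take $x^*\in E^*\setminus\{0\}$. By Lemma 2.1(i), both $E$ and the nonclosed cone $C=[x^*>0]\cup\{0\}$ belong to $\Gamma(E)$. Apply Theorem 5.1 to the function that is $0$ on $C$ and $1$ elsewhere, and to $h\equiv0$. The first contradicts (ii), and the second contradicts (iii). ∎

**Remark 5.1** Let $E=Z^*$, where $Z$ is separable and infinite-dimensional; here $E$ need not be separable. Then the functions $F_{w^*}^{G,\infty}$ are exactly the admissible functions whose strict sublevel sets are countable unions of weak\* compact sets.

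Indeed, the balls of $E$ are weak\* compact and metrizable. So bounded weak\* outer limits are compact, every nonempty weak\* compact set is the set of subsequential limits of a bounded sequence, and the unit sphere contains a weak\* null sequence. Also, weak\* convergent sequences are bounded and the norm is weak\* lsc. With these facts, the proofs of Lemma 2.1(ii), Lemma 5.1 and Theorem 5.1 apply unchanged.

## 6 Conclusions

We have characterized the weak $qx$-asymptotic functions and the weak asymptotic cones of every separable Banach space in terms of weak subsequential limits. The Schur property decides whether all these cones are closed. Property $(D)$ decides whether they are all $F_\sigma$ or include every analytic cone. The description is explicit for all spaces with $(D)$, for $L^1[0,1]$, and for all spaces containing $C[0,1]$. Projective determinacy excludes any further type; we do not know whether this can be proved in ZFC.
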